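\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\xcs}{xc_{SDP}}
\DeclareMathOperator{\dic}{dic}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trans}{\mathsf{T}}

\renewenvironment{proof}
  {\begin{trivlist}\item[\hspace{\labelsep}{\em Proof:\/}]}
  {\hfill$\Box$\end{trivlist}}
\newenvironment{claimproof}
  {\begin{trivlist}\item[\hspace{\labelsep}{\sc Proof of claim:}]}
  {\hfill$\blacklozenge$\end{trivlist}}

\title{A power saving in the extension complexity of all\\
0/1 polytopes with exponentially many vertices}
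\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Counting arguments of Rothvo\ss\ and of Bri\"et, Dadush and Pokutta produce
0/1 polytopes in $\R^n$ whose linear and semidefinite extension complexities
are at least roughly the square root and the fourth root of their number of
vertices. It is natural to ask whether a cleverer choice of polytope, still with
exponentially many vertices, can bring these exponents close to one. We prove
that it cannot. For every $\alpha>0$ there is a $c>0$ such that every 0/1
polytope in $\R^n$ with $M\ge 2^{\alpha n}$ vertices is a projection of a
polytope with $O(M^{1-c})$ facets. The same kind of bound holds for the convex
hull of any $M$ integer points, and for any system of $M$ integer
inequalities, provided that they lie in a box with $M^{O(1)}$ integer points.
The proof rests on a rescaling technique based on the growth of sumsets and on a
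container theorem for the sets of vertices on which an inequality is almost tight.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number
of facets of a polytope that has $P$ as an affine image. Its semidefinite
counterpart $\xcs(P)$ is the least $r$ such that $P$ is an affine image of an
affine slice of the cone of $r\times r$ positive semidefinite matrices. These
two numbers measure how large a linear or semidefinite program has to be in
order to describe a given set of feasible solutions.

One formulation is always available. If $P$ has $M$ vertices, we can introduce a
nonnegative multiplier for each of them, and so $\xc(P)\le M$. This formulation
is exhaustive search written as a linear program. For a simplex it is optimal,
but a simplex has very few vertices for its dimension. We are interested in the
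opposite situation, in which the feasible solutions are 0/1 vectors of length
$n$ and there are $2^{\Omega(n)}$ of them. Nothing else is assumed. The solutions
could be the words of an arbitrary code of positive rate, or the satisfying
assignments of an arbitrary formula with exponentially many of them.

The first lower bounds in this regime came from counting. Rothvo\ss\
\cite{Rothvoss} found 0/1 polytopes in $\R^n$ with
$\xc(P)\ge 2^{n/2-o(n)}$, and Bri\"et, Dadush and Pokutta \cite{BDP} found 0/1
polytopes with $\xcs(P)\ge 2^{n/4-o(n)}$. In terms of the number of vertices these
bounds read $M^{1/2-o(1)}$ and $M^{1/4-o(1)}$. The exponents reflect the number of
coefficients in a formulation. They leave open whether some polytopes are much
harder for geometric reasons.

\subsection{Related work}

Yannakakis \cite{Yannakakis} expressed extension complexity through
factorizations of the slack matrix, and his theorem was carried over to
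semidefinite formulations in \cite{FMPTW,GPT}. Strong lower bounds for explicit
polytopes followed in \cite{FMPTW,LRS}. Recently Pelleriti and Pokutta \cite{PP}
gave explicit 0/1 polytopes in $\R^n$ for which both complexities are
$2^{\Omega(n)}$.

Less is known about upper bounds that hold for all polytopes in a class. Shitov
\cite{Shitov} proved that every polygon with $M$ vertices has extension
complexity $O(M^{2/3})$. Kwan, Sauermann and Zhao \cite{KSZ} obtained
$O(\sqrt M)$ for natural random polytopes of fixed dimension. They also showed
that in dimension $M^{o(1)}$ the extension complexity can be $M^{1-o(1)}$, so a
power saving requires more than a small dimension in that weak sense. For
arbitrary 0/1 polytopes the best upper bound that we know of in the literature is
$\min\{M,O(2^n/n)\}$. It was derived by Hrube\v{s} and Talebanfard \cite{HT} from
a result of \cite{FKPT}, and they asked whether $O(2^{cn})$ with $c<1$ is
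possible \cite[Problem~1]{HT}. Their question concerns polytopes that use almost
the whole cube on the exponential scale. Its answer says nothing about a polytope
with, say, $2^{n/2}$ or $2^{n/100}$ vertices. We consider all exponential densities:
\begin{center}
{\em Does every 0/1 polytope with $M=2^{\Omega(n)}$ vertices have an extension of
size $M^{1-\Omega(1)}$?}
\end{center}
A similar phenomenon is known for algorithms. An orthogonal pair among $M$ Boolean
vectors of length $O(\log M)$ can be found polynomially faster than by exhaustive
search \cite{AWY}.

\subsection{Contribution}

The answer is yes. We show in Theorem~\ref{thm:main} that there is an absolute
constant $C$ such that, for $n\ge2$ and $0<\eps\le 1/2$, every 0/1 polytope
$P\subseteq\R^n$ with $M$ vertices satisfies
\[
\xc(P)\le n^{C}\bigl(2^{\eps n}+2^{-\eps^{C}n}M\bigr).
\]
If $M\ge 2^{\alpha n}$, this gives $\xc(P)\le 2n^C M^{1-(\alpha/2)^C}$. The
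formulations are exact, and the bound applies to $\xcs$ as well. The question of
\cite{HT} is the dense special case. The constant $C$ is large, and we have not
tried to optimize it.

There are two obstacles. First, the slacks of a single facet can spread over
exponentially many orders of magnitude, so no fixed precision is adequate. As in
\cite{BDP}, we need a rescaling before we can round. We split the vertex set into
pieces whose sumsets grow regularly. For each piece we find a short list of
partitions such that every facet inequality varies, on the cells of one of them,
by at most a constant times a low quantile of its slacks
(Theorem~\ref{thm:frames}). We complement this with a container theorem
(Theorem~\ref{thm:containers}), which in the many-scale case encloses the almost
tight vertices of each facet in one of few small sets.

Second, a sparse vertex set has no product structure. Two vertices may differ in a
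constant fraction of all coordinates, so little is gained by enumerating blocks of
coordinates separately. We use the ellipsoids of Milman and Pisier to compute
slacks up to an exponentially small error (Lemma~\ref{lem:rounding}). We then
remove the error exactly, at the price of one inequality for each exponentially
large block of vertices.

We also use the idea, due to Shitov \cite{Shitov} and developed in \cite{KSZ}, of
grouping the vertices so that each group has at most one vertex near a given
facet, and subtracting the slack of that vertex from the whole group. Other
borrowed ideas are credited where they appear.

\subsection{Outline}

Section~\ref{sec:prelim} collects notation and known tools. The rescaling
technique is developed in Section~\ref{sec:rescaling} and the container theorem in
Section~\ref{sec:containers}. Section~\ref{sec:main} contains the proof of the main
theorem. Section~\ref{sec:more} treats integer points, systems of inequalities and
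semidefinite formulations, and Section~\ref{sec:final} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base two. We write $a\lesssim b$ if $a\le n^{O(1)}b$ with an
absolute constant in the exponent. The \emph{oscillation} of a function on a finite
set is its maximum minus its minimum. For $X\subseteq\R^n$ and an integer $j\ge0$,
the sumset $jX$ consists of all sums of $j$ elements of $X$, with repetitions
allowed. Thus $0X=\{0\}$, and
\begin{equation}\label{eq:growth}
|jX|\le (j+1)^n\qquad\text{for } X\subseteq\cube .
\end{equation}
An affine function $\ell$ is \emph{valid} for $X$ if $\ell\ge0$ on $X$.

\begin{definition}[Dictionary]
A \emph{dictionary} on a finite set $X\subseteq\R^n$ is a finite set of nonnegative
functions on $X$. It \emph{generates} their nonnegative linear combinations. We let
$\dic(X)$ be the least size of a dictionary that generates the restriction to $X$
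of every valid affine function.
\end{definition}

Functions on a subset of $X$ are extended by zero. It follows that
$\dic(X)\le\sum_i\dic(X_i)$ for every partition of $X$ into sets $X_i$. A
dictionary that generates all valid functions gives a nonnegative factorization of
the slack matrix, so we have the following.

\begin{theorem}[\cite{Yannakakis}]\label{thm:yannakakis}
Every finite nonempty $X\subseteq\R^n$ satisfies $\xc(\conv X)\le\dic(X)$.
\end{theorem}

For $X\subseteq\cube$, let $\cL(X)$ consist of the constant $1$ and of one valid
function defining each facet of $\conv X$. By Farkas' lemma it suffices to generate
$\cL(X)$. A facet is spanned by at most $n$ vertices, and so $|\cL(X)|\le 2^{n^2}$
for $n\ge2$.

Apart from Hoeffding's inequality, we quote two more results. The first is a
classical consequence of Pl\"unnecke's inequality, and a special case of the
submultiplicativity theorem of \cite{GMR}.

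\begin{theorem}[\cite{GMR}]\label{thm:plunnecke}
For a finite nonempty set $X\subseteq\R^n$, the sequence $|jX|^{1/j}$, $j\ge1$, is
nonincreasing.
\end{theorem}

The second is Pisier's refinement of Milman's ellipsoid theorem
\cite[Chapter~7]{Pisier}. It has the role that John's theorem has in \cite{BDP}.

\begin{theorem}[\cite{Pisier}]\label{thm:pisier}
There is an absolute constant $C_0$ with the following property. Every
origin-symmetric convex body in $\R^d$ has an invertible linear image $K$ such
that, for all $t\ge1$, each of $K$ and its polar $K^\circ$ can be covered by at most
$e^{C_0d/t}$ Euclidean balls of radius $t$.
\end{theorem}

The next lemma uses a basis of maximum volume, as do the rounding arguments in
\cite{Rothvoss,BDP}.

\begin{lemma}\label{lem:basis}
Every finite set $Y\subseteq\R^n$ has a dictionary of size at most $2n+1$ that
generates every affine $\ell$ with oscillation at most $1$ on $Y$ and $\ell\ge n$
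on $Y$.
\end{lemma}
\begin{proof}
Translate so that $0\in Y$. Choose a basis $y_1,\dots,y_d\in Y$ of the span of $Y$
whose parallelepiped has maximum volume. By Cramer's rule the coordinate functions
$\nu_i$ of this basis satisfy $|\nu_i|\le1$ on $Y$. We have
$\ell=\ell(0)+\sum_i c_i\nu_i$ with $|c_i|=|\ell(y_i)-\ell(0)|\le1$ and
$\ell(0)\ge d$. Hence the functions $1$ and $1\pm\nu_i$ generate $\ell$.
\end{proof}

We also need two-level hashing in the style of \cite{FKS}.

\begin{lemma}[Hashing lemma]\label{lem:hashing}
Let $n\ge4$, let $|\Omega|\le2^n$, and let $\mathcal Z$ be a family of at most
$2^{n^2}$ subsets of $\Omega$, each of size at most $\sigma$. There are
$\lesssim\sigma+1$ subsets of $\Omega$, called \emph{buckets}, such that every
element lies in at most $n^6$ buckets and the following holds. For each
$Z\in\mathcal Z$ there is a random partition of $\Omega$ into buckets in which
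\begin{enumerate}
\item no bucket ever contains two elements of $Z$, and
\item each element outside $Z$ shares its bucket with an element of $Z$ with
probability at most $4/n^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\Omega\subseteq\{0,\dots,2^n-1\}$ and that $\sigma$ is an
integer between $1$ and $2^n$. Assign the elements independently and uniformly to
$\sigma$ groups, and put $u=2n^2$. A given $Z$ has $u$ or more elements in a given
group with probability at most $\binom{\sigma}{u}\sigma^{-u}\le2^{1-u}$. Since
$2^{n^2+n+1-u}<1$, we can fix an assignment for which this never happens.

The buckets are the intersections of a group with a residue class modulo one of the
first $n^6$ primes. Two distinct elements are congruent modulo fewer than $n$
primes. Hence, for a given $Z$ and a given group, all but
$\binom u2 n\le n^6/2$ of our primes separate the elements of $Z$ in that group.
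Split each group according to a uniformly random such prime. The probability in the
second statement is at most $un/(n^6/2)=4/n^3$.
\end{proof}

\paragraph{Parameters.}
From now until the proof of Theorem~\ref{thm:main}, $g$ is an integer larger than a
suitable absolute constant $g_0$, and $n\ge g^{270}$. We put
\[
\gamma_0=g^{-7},\quad \gamma_1=g^{-4},\quad \kappa=10g^7,\quad k=\kappa^2,\quad
h=g^{22},\quad T=g^6,
\]
\[
R_0=2^{2g^2\gamma_0n}=2^{2n/g^5},\qquad R_1=2^{2g^2\gamma_1n}=2^{2n/g^2},\qquad
Q=2^{n/g^5}.
\]
Since $g$ is large, we have
\begin{equation}\label{eq:params}
(h+1)^{3n/g^2}\le 2^{n/g}\qquad\text{and}\qquad (h+1)^{kn/h}\le 2^{\gamma_0n}.
\end{equation}
Fixed powers of $g$ are absorbed by the notation $\lesssim$, because $g\le n$.

\section{Rescaling valid inequalities}
\label{sec:rescaling}

Suppose that a valid function is small on a fairly large subset of $X$. We would like
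to conclude that it varies little on each cell of a coarse partition of all of $X$.
This fails if $X$ is a union of unrelated sets, so we separate such sets first. The
device of minimizing a ratio of cardinalities is familiar from \cite{Petridis}.

\begin{definition}[Regular set]
A nonempty set $X\subseteq\cube$ is \emph{regular} if every nonempty $N\subseteq X$
satisfies
\[
|hN|\,|h^2N|\ \ge\ \bigl(|N|/|X|\bigr)^{g^2}\,|hX|\,|h^2X| .
\]
\end{definition}

\begin{lemma}\label{lem:regular}
Every $X\subseteq\cube$ can be partitioned into $\lesssim2^{n/g}$ regular sets.
\end{lemma}
\begin{proof}
Choose a nonempty $X'\subseteq X$ that minimizes $|hX'|\,|h^2X'|/|X'|^{g^2}$. By
minimality $X'$ is regular. Comparing $X'$ with $X$ and using \eqref{eq:growth}, we
get $|X'|^{-g^2}\le(h+1)^{3n}|X|^{-g^2}$. So $|X'|\ge2^{-n/g}|X|$ by
\eqref{eq:params}. Remove $X'$ and repeat. Nothing is left after
$\lceil n2^{n/g}\rceil$ steps.
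\end{proof}

For a valid function $\ell$ and $i\in\{0,1\}$, define the quantile
\[
t_i(\ell)=\min\bigl\{t:\ |\{x\in X:\ell(x)\le t\}|\ge2^{-\gamma_in}|X|\bigr\}.
\]
Then $0\le t_1(\ell)\le t_0(\ell)$, and fewer than $2^{-\gamma_in}|X|$ points of $X$
satisfy $\ell(x)<t_i(\ell)$. A \emph{frame} consists of a partition of each of the
sets $0X,1X,\dots,kX$. The parts are called \emph{cells}.

\begin{theorem}[Rescaling valid inequalities]\label{thm:frames}
Let $X$ be regular and let $i\in\{0,1\}$. There is a list of $\lesssim R_i$ frames,
each with $\lesssim R_i$ cells, such that every $\ell\in\cL(X)$ has oscillation at
most $4h^2t_i(\ell)$ on all cells of some frame in the list.
\end{theorem}
\begin{proof}
Let $S=(h+h^2)X$. For $s\in S$ put
\[
E_s=\{u\in hX:\ s-u\in h^2X\}.
\]
This is a discrete version of a Macbeath region \cite{Macbeath}. Let
$\theta=2^{-(g^2+1)\gamma_in}$, and call $s$ \emph{rich} if
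$|E_s|\ge\theta|hX|/2$. By Theorem~\ref{thm:plunnecke}, \eqref{eq:growth} and
\eqref{eq:params},
\begin{equation}\label{eq:slow}
|S|\le2^{\gamma_in}|h^2X|\qquad\text{and}\qquad
|(h+j)X|\le2^{\gamma_in}|hX|\quad(0\le j\le k).
\end{equation}

We attach a frame to each rich $s$ by Ruzsa's covering argument \cite{Ruzsa}. For
$0\le j\le k$, choose a maximal set $\Lambda\subseteq jX$ such that the translates
$z+E_s$, $z\in\Lambda$, are pairwise disjoint. They lie in $(h+j)X$, so
$|\Lambda|\le2\cdot2^{\gamma_in}/\theta\le2R_i$. By maximality, each $v\in jX$ can be
assigned to some $z\in\Lambda$ with $v-z\in E_s-E_s$. The points assigned to the same
$z$ form a cell.

Now fix $\ell\in\cL(X)$, and write $\ell(x)=\ip wx+\ell(0)$. Put $t=t_i(\ell)$ and
$N=\{x\in X:\ell(x)\le t\}$.

\begin{claim}
If $s$ is rich and $s\in(h+h^2)N$, then $\ell$ has oscillation at most $4h^2t$ on
every cell of the frame of $s$.
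\end{claim}
\begin{claimproof}
Let $u\in E_s$. Both $\ip wu+h\ell(0)$ and $\ip w{s-u}+h^2\ell(0)$ are sums of values
of $\ell$ on $X$, so they are nonnegative. Their total is a sum of $h+h^2$ values of
$\ell$ on $N$, so it is at most $2h^2t$. Hence $|\ip w{u-u'}|\le2h^2t$ for all
$u,u'\in E_s$. Thus on a cell the value of $\ell$ is within $2h^2t$ of its value at
the corresponding point $z$.
\end{claimproof}

\begin{claim}
At least a $\theta/2$ fraction of the elements of $S$ are rich and lie in $(h+h^2)N$.
\end{claim}
\begin{claimproof}
Each pair $(u,u')\in hN\times h^2N$ satisfies $u\in E_{u+u'}$. By regularity and
\eqref{eq:slow},
\[
\sum_{s\in(h+h^2)N}|E_s|\ \ge\ |hN|\,|h^2N|\ \ge\ 2^{-g^2\gamma_in}|hX|\,|h^2X|
\ \ge\ \theta\,|hX|\,|S| .
\]
The elements that are not rich contribute at most half of the right-hand side, and
each rich element contributes at most $|hX|$.
\end{claimproof}

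Sample $\lceil2n^2/\theta\rceil$ elements of $S$ independently and uniformly, and list
the frames of the rich ones. By the two claims, the list fails for a given $\ell$ with
probability at most $e^{-n^2}$. As $|\cL(X)|\le2^{n^2}$, some list works for all of
$\cL(X)$.
\end{proof}

Once the oscillation is bounded, we can round. The next lemma holds for arbitrary real
points. Its last assertion is in the spirit of Barvinok's coarse polyhedral
approximations \cite{Barvinok}.

\begin{lemma}[Rounding lemma]\label{lem:rounding}
Every finite set $Y\subseteq\R^n$ has a dictionary of size $\lesssim Q$ with the
following property. Let $\ell$ be affine, with oscillation at most $1$ on $Y$ and
$\ell\ge\beta>0$ on $Y$. Then the dictionary generates functions $F$ and $G$ such
that, on $Y$,
\[
\ell=F-G\qquad\text{and}\qquad G\le4T^3\exp\bigl(-\beta^2n/(3T^6)\bigr).
\]
If $\beta\ge4T^3$, then the dictionary generates $\ell$ itself.
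\end{lemma}
\begin{proof}
We may assume that $|Y|\ge2$ and $0\in Y$. Identify the span of $Y$ with $\R^d$,
$d\le n$, in such a way that $K=\conv(Y-Y)$ is in the position of
Theorem~\ref{thm:pisier}. Then $Y\subseteq K$, and the linear part $w$ of every $\ell$
under consideration lies in $K^\circ$. Cover each of $K$ and $K^\circ$ by at most
$e^{C_0n/T}$ balls of radius $T$, all of which meet the body that they cover. Assigning
points to centers, write
\[
x=x_0+x',\qquad w=w_0+w',\qquad \|x'\|_2\le T,\quad\|w'\|_2\le T.
\]
Then $\ell(x)=\ell(x_0)+\ip{w_0}{x'}+\ip{w'}{x'}$. We round the last two terms at
random and independently.

For the middle term, let $\hat a$ be one of the two multiples of $1/\sqrt n$ adjacent
to $\ip{w_0}{x'}$, chosen so that $\E\hat a=\ip{w_0}{x'}$. Since $w_0$ is within
distance $T$ of $K^\circ$, the function $\ip{w_0}{x'}$ has oscillation at most $1+2T^2$
on the points of $Y$ with a given center $x_0$. So for given $w_0$ and $x_0$ there are
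$\lesssim1$ possible values of $\hat a$.

For the last term, let $\Delta=T^2/\sqrt n$. Write $x'/\Delta=z+f$, where $z\in\Z^d$
is obtained by rounding toward zero. Then $\|z\|_1+\|f\|_1\le n/T$. Give coordinate $j$
the weight $|f_j|$. Start with singletons, and merge two sets of coordinates as long as
both have weight at most $1/2$. This yields at most $2\|f\|_1+1$ sets $I$, each of
weight at most $1$. Independently for each $I$, let $\xi_I$ equal $\sgn(f_j)e_j$ with
probability $|f_j|$ for $j\in I$, and $0$ with the remaining probability. Put
$\hat x=\Delta(z+\sum_I\xi_I)$, so that $\E\hat x=x'$. The vector $\hat x/\Delta$ is
integral and has $\ell_1$-norm at most $m=\lfloor 3n/T\rfloor$. Hence it lies in a
fixed set of size at most $2^m\binom{n+m}{m}=2^{O(n\log T/T)}$.

For each center $w_0$ and each possible outcome $o=(x_0,\hat a,\hat x)$, the dictionary
contains the function
\[
x\mapsto\Pr[\text{the outcome for $x$ and $w_0$ is }o].
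\]
Its size is $\lesssim2^{O(n\log T/T)}\le Q$. Given $\ell$, put
\[
A(o)=\ell(x_0)+\hat a+\ip{w'}{\hat x},\qquad F(x)=\E\max\{A,0\},\qquad
G(x)=\E\max\{-A,0\}.
\]
The number $A(o)$ depends only on $\ell$ and $o$, so the dictionary generates $F$ and
$G$. Also $F(x)-G(x)=\E A=\ell(x)$.

For fixed $x$, the difference $A-\ell(x)$ is a sum of at most $n+1$ independent terms
of mean zero. One of them ranges over an interval of length $1/\sqrt n$. The term of
$I$ ranges over an interval of length at most $2\Delta\max_{j\in I}|w'_j|$. The squares
of these lengths add up to at most $1/n+4\Delta^2T^2\le5T^6/n$. By the Cauchy--Schwarz
inequality we always have $|A-\ell(x)|\le4T^3$. This shows that $G=0$ if
$\beta\ge4T^3$. In general it shows that $-A\le4T^3$, and Hoeffding's inequality gives
$\Pr[A<0]\le\exp(-2\beta^2n/(5T^6))$. The bound on $G$ follows.
\end{proof}

\section{Containers for almost tight vertices}
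\label{sec:containers}

We want to sort the facets into few bundles, so that the vertices that are almost tight
for at least one member of a bundle still form a small set. For halfspaces and
arbitrary point sets in $\R^n$, Braverman, Kol, Moran and Saxena \cite{BKMS} construct
$(n/\delta)^{O(n)}$ containers, each exceeding its halfspaces by at most a $\delta$
fraction of the points. We need an exponentially small $\delta$, for which that bound is
$2^{O(n^2)}$.

As in the container method for graphs and hypergraphs \cite{KW,BMS,ST}, we collect a
short fingerprint of vertices for each facet. The gain comes from the fact that only
the \emph{sum} of the fingerprint has to be remembered. The construction can then be
applied to its own output.

Fix a nonempty $X\subseteq\cube$. The \emph{mass} of a finite nonempty family $\cF$ of
affine functions is $\sum_{x\in X}\max_{\ell\in\cF}2^{-\ell(x)}$.

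\begin{theorem}[Containers]\label{thm:containers}
Let $\cF$ be a finite family of affine functions with $\sum_{x\in X}2^{-\ell(x)}\le W$
for all $\ell\in\cF$. Suppose that there is a frame with $R$ cells such that every
$\ell\in\cF$ has oscillation at most $n/\kappa$ on every cell. Then $\cF$ can be
partitioned into at most $R$ bundles, each of mass at most $2^{4n/\kappa}W$.
\end{theorem}
\begin{proof}
A \emph{state of length $j$} is a pair $s=(v,j)$ with $v\in jX$. For $x\in X$ we write
$s+x=(v+x,j+1)$. For $\ell(x)=\ip wx+\ell(0)$ we write $\ell(s)=\ip wv+j\ell(0)$, so
that $\ell(s+x)=\ell(s)+\ell(x)$.

Suppose that $\mu$ is a positive integer and that $\cF$ is partitioned into at most
$2^{\mu n}$ bundles $\cF_p$ of mass at most $W'$. Define
\[
\Phi(s)=\sum_p\max_{\ell\in\cF_p}2^{-\ell(s)},\qquad
q_s(x)=\frac{\Phi(s+x)}{\Phi(s)} .
\]
The maximum of a product of positive numbers is at most the product of the maxima.
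Therefore
\begin{equation}\label{eq:q}
\sum_{x\in X}q_s(x)\le W'\qquad\text{for every state }s.
\end{equation}

\begin{claim}
For each $\ell\in\cF$ there is a state $s(\ell)$ of length at most $\mu^2$ such that
$2^{-\ell(x)}\le2^{n/\mu}q_{s(\ell)}(x)$ for all $x\in X$.
\end{claim}
\begin{claimproof}
The potential $\psi(s)=2^{\ell(s)}\Phi(s)$ is always at least $1$, and it is at most
$2^{\mu n}$ at the state $(0,0)$. Start there, and move from $s$ to $s+x$ as long as
some $x\in X$ satisfies $\psi(s+x)<2^{-n/\mu}\psi(s)$. There are at most $\mu^2$ moves.
At the last state we have $2^{\ell(x)}q_s(x)=\psi(s+x)/\psi(s)\ge2^{-n/\mu}$ for all
$x\in X$.
\end{claimproof}

Let $(\ast_\mu)$ be the statement that $\cF$ has a partition into at most $2^{\mu n}$
bundles of mass at most $2^{n/\mu}W$. The partition into singletons shows that
$(\ast_\mu)$ holds for all large $\mu$. We show that $(\ast_{2\mu})$ implies
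$(\ast_\mu)$ for $\mu\ge32$. Apply the claim with $2\mu$ in place of $\mu$, and regroup
the functions according to $s(\ell)$. By \eqref{eq:growth} the number of new bundles is
at most $(4\mu^2+1)^{n+1}\le2^{\mu n}$. By the claim and \eqref{eq:q}, their mass is at
most $2^{n/(2\mu)}\cdot2^{n/(2\mu)}W$. Descending along $\mu=2^j\kappa$, we obtain
$(\ast_\kappa)$.

Apply the claim once more, with $\mu=\kappa$ and $W'=2^{n/\kappa}W$. Each $s(\ell)$ now
has length $j\le k$, so it determines a cell of the partition of $jX$. Regroup the
functions according to this cell. If $s$ and $s'$ determine the same cell, then
$|\ell(s)-\ell(s')|\le n/\kappa$ for all $\ell\in\cF$. Hence
$\Phi(s+x)\le2^{n/\kappa}\Phi(s'+x)$ and $\Phi(s)\ge2^{-n/\kappa}\Phi(s')$, which gives
$q_s\le2^{2n/\kappa}q_{s'}$. So all members of a new bundle satisfy
$2^{-\ell}\le2^{3n/\kappa}q_{s'}$ with one common state $s'$. By \eqref{eq:q}, the mass
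of the bundle is at most $2^{4n/\kappa}W$.
\end{proof}

\section{0/1 polytopes with many vertices have sublinear xc}
\label{sec:main}

Let $X$ be a regular set with $M$ points, and put $L=52T^3h^2\kappa=520g^{69}$. We call
a function $\ell\in\cL(X)$
\begin{itemize}
\item \emph{degenerate} if $t_1(\ell)=0$,
\item \emph{steep} if $0<Lt_1(\ell)<t_0(\ell)$, and
\item \emph{flat} if $0<t_0(\ell)\le Lt_1(\ell)$.
\end{itemize}
By Theorem~\ref{thm:frames} with $i=1$, a degenerate function is constant on each cell
of one of the listed frames. So the $\lesssim R_1^2\le2^{n/g}$ indicator functions of
the cells of $X$ in these frames generate all degenerate functions.

The next two lemmas deal with the other classes. In both of them, the largest part of
the dictionary must be shared by all frames, since the number of frames exceeds the
factor that we save.

\begin{lemma}[Steep inequalities]\label{lem:steep}
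The steep functions are generated by a dictionary of size
$\lesssim2^{n/g}+2^{-\gamma_0n/2}M$.
\end{lemma}
\begin{proof}
Scale each steep function so that $t_0(\ell)=n$. Then
\[
\sum_{x\in X}2^{-\ell(x)}\le2^{-\gamma_0n}M+2^{-n}M\le2\cdot2^{-\gamma_0n}M .
\]
Theorem~\ref{thm:frames} with $i=1$ assigns to $\ell$ a frame on whose cells it has
oscillation at most
\[
\omega:=\frac{4h^2n}{L}=\frac{n}{13T^3\kappa}.
\]
Apply Theorem~\ref{thm:containers} separately to the functions assigned to each frame.
This gives $\lesssim R_1^2$ bundles in total. The \emph{container} of a bundle is
\[
Z=\{x\in X:\ \ell(x)\le n/\kappa\text{ for some $\ell$ in the bundle}\}.
\]
Each point of $Z$ contributes at least $2^{-n/\kappa}$ to the mass. As
$\kappa=10/\gamma_0$, we get
\[
|Z|\le2^{5n/\kappa}\cdot2\cdot2^{-\gamma_0n}M=2\cdot2^{-\gamma_0n/2}M .
\]
Apply Lemma~\ref{lem:hashing} to $X$ and the family of all containers. Put the indicator
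functions of the $\lesssim2^{-\gamma_0n/2}M+1$ buckets into the dictionary.

For each bundle, fix a partition of $X$ into buckets that contain at most one point of
its container $Z$ each. Let $z(x)$ be the point of $Z$ in the bucket of $x$, if there is
one. The \emph{type} of $x$ records the cell of $x$, whether $x\in Z$, whether $z(x)$
exists, and if so the cell of $z(x)$. Types depend only on the bundle, and each bundle
has $\lesssim R_1^2$ of them. For the set $U$ of points of each type, add the dictionary
of Lemma~\ref{lem:rounding} for $U$. If $z$ is defined on $U$, add also the dictionary of
Lemma~\ref{lem:rounding} for $\{x-z(x):x\in U\}$, composed with the map
$x\mapsto x-z(x)$. Altogether we have added $\lesssim R_1^4Q\le2^{n/g}$ functions.

Let $\ell$ be a member of the bundle. Call a cell of $X$ \emph{low} if the minimum of
$\ell$ on it is less than $4T^3\omega$. Then $\ell\le5T^3\omega$ on low cells, while
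$\ell>n/\kappa=13T^3\omega$ on $X\setminus Z$. Define
\[
J(x)=\begin{cases}
\ell(z(x))&\text{if $z(x)$ exists and lies in a low cell,}\\
0&\text{otherwise.}
\end{cases}
\]
This function is nonnegative and constant on the buckets of the partition, so it is
generated. It remains to generate $\ell-J$ on each set $U$. There are three cases.
\begin{enumerate}
\item The points $z(x)$ lie in a low cell and $U\subseteq Z$. Then $z(x)=x$, and
$\ell-J=0$ on $U$.
\item The points $z(x)$ lie in a low cell and $U\cap Z=\emptyset$. Then
$\ell-J=\ell(x)-\ell(z(x))$ is a linear function of $x-z(x)$. It has oscillation at most
$2\omega$ and is at least $8T^3\omega$.
\item The points $z(x)$ do not exist or lie in a cell that is not low. Then
$\ell-J=\ell$ has oscillation at most $\omega$ on $U$. It is at least $4T^3\omega$,
because either $U\cap Z=\emptyset$, or $z(x)=x$ lies in a cell that is not low.
\end{enumerate}
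In the last two cases we divide by $2\omega$ and by $\omega$, respectively, and apply the
last assertion of Lemma~\ref{lem:rounding}.
\end{proof}

For flat functions we have no containers. Instead, the frames for $i=0$ are so few that
we can afford a separate copy of the rounding dictionary in every bucket. The treatment of
special rows below is related to the inequalities of \cite[Lemma~5]{HT}, each of which
takes care of a whole row of a table.

\begin{lemma}[Flat inequalities]\label{lem:flat}
The flat functions are generated by a dictionary of size
$\lesssim2^{n/g}+2^{-n/g^{270}}M$.
\end{lemma}
\begin{proof}
Scale each flat function so that $4h^2t_0(\ell)=1$. Theorem~\ref{thm:frames} with $i=0$
assigns to $\ell$ a frame on whose cells it has oscillation at most $1$. Only the cells of
$X$ itself are used in this proof, and the listed frames have $\lesssim R_0^2$ of them in
total. Put
\[
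\beta=\frac1{12h^2L}\ge g^{-114},\qquad \eta=2^{-\gamma_1n},\qquad
\rho=\lceil\eta^{-1/2}\rceil,\qquad b=\lceil2^{n/g^{270}}\rceil .
\]
Since $t_1(\ell)\ge3\beta$, fewer than $\eta M$ points satisfy $\ell(x)<3\beta$.

Arrange $X$ in an arbitrary fixed table with $\rho$ columns, in which only the last row
may be incomplete. Call a row \emph{special} for $\ell$ if it contains a point with
$\ell(x)<3\beta$. Apply Lemma~\ref{lem:hashing} to the set of rows and the family of sets
of special rows. We obtain $B\lesssim\eta M+1$ buckets. We identify a bucket $H$ with the
union of its rows, so that $\sum_H|H|\lesssim M$. We now build a dictionary that satisfies
the following two claims for every flat $\ell$ and every bucket $H$.

\begin{claim}
If $H$ contains no special row, then the restriction of $\ell-\beta$ to $H$ is generated.
\end{claim}
\begin{claimproof}
Split $H$ into at most $|H|/b+1$ \emph{blocks} of at most $b$ points. The blocks depend
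neither on $\ell$ nor on its frame. For a function $D$ on $H$, let $D'(x)$ be the sum of
$D$ over all points other than $x$ in the block of $x$. Put the indicator functions of the
blocks into the dictionary. For every cell $Y$ of a listed frame, add each function $D$ of
the dictionary of Lemma~\ref{lem:rounding} for $H\cap Y$, together with $D'$. Over all
buckets this makes $\lesssim M/b+BR_0^2Q$ functions.

We have $\ell-2\beta\ge\beta$ on $H$. Apply Lemma~\ref{lem:rounding} to $\ell-2\beta$ on
$H\cap Y$ for each cell $Y$ of the frame of $\ell$, and add the results. This gives
generated functions $F$ and $G$ with $\ell-2\beta=F-G$ on $H$ and
\[
G\le4T^3\exp\bigl(-\beta^2n/(3T^6)\bigr)\le4g^{18}\exp(-n/g^{265})\le\beta/b .
\]
The last step uses $n\ge g^{270}$. Since $D\mapsto D'$ is linear, $G'$ is generated as
well. Now
\[
\ell-\beta=F+G'+(\beta-G-G')\qquad\text{on }H .
\]
Here $G(x)+G'(x)$ is the sum of $G$ over the block of $x$. So the last term is constant on
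blocks and nonnegative, and hence it is generated.
\end{claimproof}

\begin{claim}
If $H$ contains exactly one special row $r$, then the restriction of
$\ell+3n\,\mathbf 1_{H\setminus r}$ to $H$ is generated.
\end{claim}
\begin{claimproof}
Given $H$, a row $r\subseteq H$ and a listed frame, call $x\in H$ \emph{matched} if $r$
has a point $x^*$ in the column of $x$, and $x^*$ lies in the same cell as $x$. All points
of $r$ are matched, with $x^*=x$.

Put into the dictionary the indicator function of every intersection of a bucket, a column
and a cell. For every $H$, every row $r\subseteq H$ and every listed frame, add the
dictionaries of Lemma~\ref{lem:basis} for the following sets: the unmatched points of $H$
in each cell, and the differences $x-x^*$ for matched $x\in H\setminus r$. The latter
dictionary is composed with $x\mapsto x-x^*$. Each row lies in at most $n^6$ buckets, so
this makes $\lesssim(B\rho+M/\rho+1)R_0^2$ functions.

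Use the frame of $\ell$. Let $J(x)=\ell(x^*)$ for matched $x\in H$, and $J(x)=0$
otherwise. This function is nonnegative and constant on the intersection of $H$ with any
column and any cell, so it is generated. The remainder
$\ell+3n\,\mathbf 1_{H\setminus r}-J$ vanishes on $r$. On the unmatched points of a cell it
equals $\ell+3n$, which has oscillation at most $1$ and is at least $n$. On the matched
points outside $r$ it equals $3n+\ell(x)-\ell(x^*)$. This is an affine function of $x-x^*$
with values in $[3n-1,3n+1]$. Lemma~\ref{lem:basis} applies in both cases, in the second
after division by $2$.
\end{claimproof}

Finally, add the indicator functions of the rows. Fix $\ell$, and take the random
partition that Lemma~\ref{lem:hashing} provides for its special rows. Summing the two
claims over the buckets of the partition, we see that $\ell-\chi$ is generated, where
\[
\chi=\begin{cases}
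0&\text{on special rows,}\\
-3n&\text{on other rows that share their bucket with a special row,}\\
\beta&\text{on all remaining rows.}
\end{cases}
\]
Hence $\ell-\E\chi$ is generated. The function $\E\chi$ is constant on rows. It vanishes on
special rows, and on the others it is at least $\beta(1-4/n^3)-12/n^2\ge0$. So $\E\chi$ is
generated, and therefore so is $\ell$.

Since $R_0^2Q=2^{5n/g^5}\le\eta^{-1/4}$, the size of the dictionary is
\[
\lesssim M/b+(B\rho+M/\rho+1)R_0^2Q\ \lesssim\ M/b+\eta^{1/4}M+\eta^{-1}
\ \lesssim\ 2^{n/g}+2^{-n/g^{270}}M .
\]
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ such that for all $n\ge2$, all $0<\eps\le1/2$ and all
nonempty $X\subseteq\cube$,
\[
\xc(\conv X)\le n^C\bigl(2^{\eps n}+2^{-\eps^Cn}|X|\bigr).
\]
In particular, if $0<\alpha\le1$ and $|X|\ge2^{\alpha n}$, then
\[
\xc(\conv X)\le2n^C\,|X|^{1-(\alpha/2)^C}.
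\]
\end{theorem}
\begin{proof}
Let $g$ be the least integer with $g>g_0$ and $g\ge2/\eps$. We show that
\begin{equation}\label{eq:final}
\dic(X)\lesssim2^{2n/g}+2^{-n/g^{270}}|X| .
\end{equation}
If $n<g^{270}$, this follows from $\dic(X)\le|X|$. Otherwise, use
Lemma~\ref{lem:regular} to partition $X$ into $\lesssim2^{n/g}$ regular sets $X_p$. Every
member of $\cL(X_p)$ is degenerate, steep or flat. By Lemmas~\ref{lem:steep}
and~\ref{lem:flat} and the remark preceding them,
\[
\dic(X_p)\lesssim2^{n/g}+2^{-n/g^{270}}|X_p| .
\]
Summing over $p$ gives \eqref{eq:final}. Since $\eps\le1/2$, we have
$g^{270}\le\eps^{-C}$ for a large enough absolute constant $C$. The first statement now
follows from Theorem~\ref{thm:yannakakis}.

For the second statement take $\eps=\alpha/2$. Then $2^{\eps n}\le|X|^{1/2}$, and
$2^{-\eps^Cn}\le|X|^{-\eps^C}$ because $|X|\le2^n$.
\end{proof}

For fixed $\alpha$ the factor $n^C$ is polylogarithmic in $|X|$. So the bound is
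$O(|X|^{1-c})$ for every $c<(\alpha/2)^C$.

\section{On integer points, inequalities and semidefinite xc}
\label{sec:more}

Theorem~\ref{thm:main} is really a statement about vertices that can be written down with
$O(\log M)$ bits. By duality it applies to inequalities as well.

\begin{theorem}[Integer points and inequalities]\label{thm:integer}
For every $A\ge1$ there is a $c>0$ with the following property. Let $Y\subseteq\Z^d$ be a
set of $M\ge2$ points contained in an axis-parallel box with at most $M^A$ integer points.
Then:
\begin{enumerate}
\item $\xc(\conv Y)=O(M^{1-c})$.
\item The polyhedron $\{x\in\R^{d-1}:a^\trans x\le a_0\text{ for all }(a,a_0)\in Y\}$ is a
projection of a polyhedron defined by $O(M^{1-c})$ inequalities.
\end{enumerate}
The implied constants depend only on $A$.
\end{theorem}
\begin{proof}
A side of the box with $q$ integer values can be encoded in binary with
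$\lceil\log q\rceil\le2\log q$ bits. Hence $Y$ is an affine image of a set of $M$ points in
$\cube$, where $n=\lfloor2A\log M\rfloor\ge2$. Theorem~\ref{thm:main} with $\alpha=1/(2A)$
gives the first statement.

Accordingly, write $\conv Y=\{y_0+\Pi\xi:\ \Gamma\xi=e,\ \xi\in\R^r_+\}$ with
$r=O(M^{1-c})$. A point $x$ lies in the polyhedron of the second statement if and only if
$z=(x,-1)$ satisfies $z^\trans y\le0$ for all $y\in\conv Y$. By linear programming duality,
this holds if and only if there is a vector $\lambda$ with
\[
\Gamma^\trans\lambda\ge\Pi^\trans z\qquad\text{and}\qquad
e^\trans\lambda+y_0^\trans z\le0 .
\]
These are $r+1$ linear inequalities in $(x,\lambda)$.
\end{proof}

For example, fix $\alpha>0$ and take any system of $M\ge2^{\alpha d}$ distinct inequalities
in $d$ variables, with coefficients in $\{0,\pm1\}$ and integer right-hand sides of absolute
value at most $2^d$. With additional variables, it can be rewritten with $O(M^{1-c})$
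inequalities.

A linear formulation is a semidefinite formulation with diagonal matrices, so all these
bounds hold for $\xcs$. For dense sets, semidefinite formulations do much better. The
following observation is elementary. It amounts to combining the reduction to bipartite
graphs in \cite{HT} with the familiar fact, behind Lov\'asz's theta body of a perfect graph,
that a slack with values in $\{0,1\}$ is its own square. We record it because it shows that
the exponent $1/4$ of \cite{BDP} is within a factor of two of the worst case.

\begin{proposition}\label{prop:sdp}
Every 0/1 polytope $P\subseteq\R^n$ satisfies
$\xcs(P)\le2^{\lceil n/2\rceil}+2^{\lfloor n/2\rfloor}$.
\end{proposition}
\begin{proof}
Split the coordinates as evenly as possible and write $x=(a,b)$. A valid function has the
form $\ell(x)=f_1(a)-f_2(b)$, and by adding a constant to both terms we may assume that
$f_1,f_2\ge0$ on 0/1 vectors. Consider vectors with one entry for each $a$ and one for each
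$b$. For $t\ge0$ let $v_t$ have the entries $\mathbf 1[t<f_1(a)]$ and $\mathbf 1[t<f_2(b)]$.
The matrices
\[
U_\ell=\int_0^\infty v_tv_t^\trans\,dt,\qquad V^x=(e_a-e_b)(e_a-e_b)^\trans
\]
are positive semidefinite, and $\ip{U_\ell}{V^x}=|f_1(a)-f_2(b)|=\ell(x)$ for every vertex
$x$ of $P$. This is a semidefinite factorization of the slack matrix, and such a
factorization yields a formulation of the same size \cite{FMPTW,GPT}.
\end{proof}

\section{Final remarks}
\label{sec:final}

The proof of Theorem~\ref{thm:main} uses the cube only through \eqref{eq:growth}. The theorem
therefore holds for every finite $X\subseteq\R^n$ with $|jX|\le(j+1)^n$ for all $j$. Like the
lower bounds of \cite{Rothvoss,BDP}, it is an existence result. We make no claim about the
time needed to find the formulations.

\medskip
Our results do not determine any worst-case exponent. We close with three questions.

\begin{problem}
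What is the largest saving $c(\alpha)$ that is possible for all 0/1 polytopes with
$2^{\alpha n}$ vertices? We obtain $c(\alpha)\ge(\alpha/2)^C$. How does the answer change for
semidefinite formulations?
\end{problem}

\begin{problem}
By \cite{BDP} and Proposition~\ref{prop:sdp}, the largest semidefinite extension complexity
of a 0/1 polytope in $\R^n$ lies between $2^{n/4-o(n)}$ and $O(2^{n/2})$. What is the correct
exponent? By Theorem~\ref{thm:main}, a family attaining $2^{n/2-o(n)}$ would need at least
$2^{(1/2+\delta)n}$ vertices for an absolute constant $\delta>0$.
\end{problem}

\begin{problem}
For fixed $\alpha$, can a formulation with $O(M^{1-c})$ inequalities be computed from the
list of $M\ge2^{\alpha n}$ vertices in time polynomial in $M$?
\end{problem}

\end{document}
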